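# Gaussian Node Embeddings Cannot Generate Sparse Triangle-Rich Graphs Without Memorizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graph generative models that draw an independent Gaussian embedding for each node and decode edges from inner products, such as the variational graph auto-encoder (VGAE). We prove that at overlap $\omega$, such a model generates $O\big(\log\log(1/\omega)/\sqrt{\log(1/\omega)}\big)$ low-degree triangles per edge, and that this rate is optimal. The bound holds for every embedding length, all means and covariances, and every monotone link. It extends to all odd cycles and to no even cycle, so sparse models with vanishing overlap are locally bipartite. We also find the sharp exponent at which triangles force the degree moments to diverge. As a consequence, if a degree moment of order above one is bounded, the average clustering coefficient is polynomially small in $\omega$. Finally, we show that $\Theta(\omega^{-1/2})$ Gaussian mixture components per node are necessary and sufficient to remove the obstruction. These results address a question of Chanpuriya et al. (2023) on the roles of embedding length and embedding distribution.

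## 1 Introduction

Many random graph models give each node a latent vector and join two nodes with a probability that increases with the inner product of their vectors. In statistics, Gaussian latent factors of this kind were introduced to capture dependence among triples of nodes in social networks (Hoff, 2005, 2007). In machine learning, the same design is the decoder of VGAE (Kipf and Welling, 2016).

A basic test for such models is whether they can produce triangles in a sparse graph. Real networks on $n$ nodes often have on the order of $n$ triangles among their low-degree nodes (Seshadhri et al., 2020). A model can pass this test by reproducing one fixed graph, so the test has to be paired with a measure of memorization.

**Definition 1 (Overlap; Chanpuriya et al., 2021, 2023).** Let $\mathcal A$ be a distribution over simple graphs on $[n]$, and let $P_{ij}$ be the probability of the edge $ij$. Then
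$$\mathrm{Vol}(\mathcal A)=\sum_{i<j}P_{ij},\qquad \mathrm{Ov}(\mathcal A)=\frac{\sum_{i<j}P_{ij}^2}{\mathrm{Vol}(\mathcal A)} .$$

We abbreviate these to $\mathrm{Vol}$ and $\omega$, assume $\mathrm{Vol}>0$, and call a sequence of models *sparse* if $\mathrm{Vol}=\Theta(n)$. We write $C_{\ell,b}$ for the number of $\ell$-cycles in a sample whose nodes all have degree at most $b$.

Chanpuriya et al. (2023) bound the expected triangle count by $O(n^3\omega^3)$ for edge independent (EI) models, by $O(n^3\omega^{3/2})$ for node independent (NI) models, and by $O(n^3\omega)$ in general. VGAE is their main example of an NI model. A sparse model has $\omega=\Omega(1/n)$, so the NI bound never falls below order $n^{3/2}$ and cannot rule out $\Theta(n)$ triangles. No bound for the whole NI class can do so, because random geometric graphs have $\Theta(n)$ low-degree triangles at overlap $\Theta(1/n)$. Still, VGAE fits poorly in their experiments. They leave open how the length of the embeddings and the complexity of their distribution affect what can be generated.

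**Contributions.** We settle this question for short cycles in sparse graphs under inner product decoding.

- We prove that Gaussian embeddings of any length need overlap bounded away from zero to generate a constant number of low-degree triangles per edge. We determine the rate up to a constant factor. The motifs that survive at vanishing overlap are exactly the bipartite ones.
- We prove that a Gaussian model with $\omega^{o(1)}$ low-degree triangles per edge has $r$-th degree moment at least $\omega^{-(\sqrt r-1)^2/2+o(1)}$ per edge, for every $r>1$. The exponent is optimal.
- We prove that mixtures need $\Theta(\omega^{-1/2})$ components per node to escape. With that many components, embeddings of length two suffice.

| Model | Largest possible $\mathbb E[C_{3,b}]/\mathrm{Vol}$ | Source |
|---|---|---|
| Edge independent | $\Theta(\omega)$ | Section 4.3 |
| Gaussian, any length | $\Theta\big(\log\log(1/\omega)/\sqrt{\log(1/\omega)}\big)$ | Theorems 1, 4 |
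| Gaussian, bounded $r$-th degree moment | $O(\omega^{\alpha})$ for some $\alpha(r)>0$ | Theorem 2 |
| Mixture of $K$ Gaussians | $o(1)$ if $K=o(\omega^{-1/2})$, and $\Theta(1)$ if $K=\omega^{-1/2}$ | Theorem 3 |
| Node independent | $\Theta(1)$ | geometric graphs |

*Table 1: Summary of results for sparse models, with $b$ a sufficiently large constant.*

## 2 Related Work

Seshadhri et al. (2020) show that fixed embeddings with a truncated dot product need nearly linear length to produce $\Omega(n)$ low-degree triangles. Their result depends on the decoder: with two vectors per node, Chanpuriya et al. (2020) represent any graph of maximum degree $b$ exactly in dimension $2b+1$. That representation has overlap one. Our bounds allow indefinite inner products, any monotone link, and unlimited length, and constrain the overlap instead.

Chanpuriya et al. (2021) prove overlap bounds for EI models, and Chanpuriya et al. (2023) extend them to dependent edges. A VGAE is edge independent once its embeddings are fixed. The EI bound is of no help for that conditional model, whose overlap can be one even when the VGAE has overlap $O(1/n)$.

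Non-Gaussian embeddings and nonlinear decoders are known to give sparse triangle-rich graphs (Penrose, 2003; Sansford et al., 2023). Davidson et al. (2018) and Hasanzadeh et al. (2019) report empirical gains from replacing the Gaussian in VGAE. To our knowledge, no limitation on triangles that is specific to Gaussian embeddings and holds in all dimensions has been proved before.

The mechanism behind our bounds has a one-dimensional precursor. Threshold graphs with light-tailed scalar weights have degree distributions that decay roughly as an inverse square (Caldarelli et al., 2002; Masuda et al., 2004). Catanzaro et al. (2026) obtain clustering without geometry in a model with the same degree law. We show that in Gaussian inner product models with low overlap, clustering cannot occur without such heavy tails.

## 3 Refining the Node Independent Level

This section defines the models and states the bounds. We prove the theorems in Section 4, give matching Gaussian constructions in Section 5, and defer the corollaries to Appendix A. Logarithms are natural. For $0<\omega\le1/16$ put
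$$R(\omega)=\frac{\log\log(1/\omega)}{\sqrt{\log(1/\omega)}} .$$

### 3.1 Gaussian Inner Product (GIP) Model

**Definition 2 (GIP model).** A GIP model draws independent embeddings $\mathbf x_i\sim N(\bar{\mathbf x}_i,\Sigma_i)$ in $\mathbb R^k$. Given the embeddings, it includes each edge $ij$ independently with probability $\sigma(\mathbf x_i^\top B\,\mathbf x_j)$. The length $k$, the means, the positive semidefinite covariances, the symmetric matrix $B$, and the nondecreasing link $\sigma:\mathbb R\to[0,1]$ are arbitrary and may depend on $n$.

VGAE is the case of diagonal $\Sigma_i$, $B=I$, and logistic $\sigma$, whatever encoder produced the parameters. Deterministic coordinates can encode an arbitrary offset for each pair of nodes. The class therefore contains all EI models, as well as undirected Gaussian latent factor models with pairwise covariates.

**Theorem 1.** *For every odd $\ell\ge3$ there is a constant $c_\ell$ such that every GIP model with overlap $\omega\le1/16$ satisfies, for all $b\ge1$,*
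$$\mathbb E[C_{\ell,b}]\le c_\ell\, b^{\ell-2}\,\mathrm{Vol}\cdot R(\omega).$$

Section 5 gives sparse VGAEs that attain this rate, including the $\log\log$ factor. If the embeddings are identically distributed, as when a VGAE is sampled from its prior, a sparse model automatically has $\omega=\Theta(1/n)$.

The parity condition is essential.

**Corollary 1.** *Let $H$ be a connected graph. Some sparse sequence of GIP models with $\omega\to0$ has, for some fixed $b$, an expected $\Omega(n)$ copies of $H$ on nodes of degree at most $b$ if and only if $H$ is bipartite. Moreover, every local limit (Benjamini and Schramm, 2001) of sparse GIP models with $\omega\to0$ is almost surely bipartite.*

### 3.2 GIP Models with Bounded Degree Moments

The rate $R(\omega)$ decays slowly. However, a model can come close to it only by generating extremely heavy-tailed degrees.

**Theorem 2.** *Let $\ell\ge3$ be odd, let $r>1$, and put $\kappa=(\sqrt r-1)^2/2$. There is $c_{\ell,r}>0$ with the following property. For every GIP model with overlap $\omega\le1/16$ and every $b\ge1$, writing $\rho=\mathbb E[C_{\ell,b}]/(b^{\ell-2}\mathrm{Vol})$,*
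$$\frac1{\mathrm{Vol}}\,\mathbb E\sum_i\deg(i)^r\;\ge\;c_{\ell,r}\,\frac{\rho^{\,r+8\kappa}}{\big(\omega\log(1/\omega)\big)^{\kappa}} .$$

Section 5 shows that the exponent of $\omega$ cannot be increased, whatever power of $\rho$ is allowed. We have not optimized the power of $\rho$.

**Corollary 2.** *Consider sparse GIP models with $\mathbb E\sum_i\deg(i)^r=O(n)$ for some $r>1$. For each odd $\ell$ there is $\alpha=\alpha(\ell,r)>0$ such that the expected number of nodes on an $\ell$-cycle is $O(n\omega^\alpha)$. In particular, the expected average local clustering coefficient is $O(\omega^{\alpha(3,r)})$.*

Here the cycles may pass through nodes of any degree, and nodes of degree below two have clustering coefficient zero. The moment condition covers every power law with exponent greater than two.

### 3.3 Gaussian Mixture Model

**Definition 3 ($K$-mixture model).** A $K$-mixture model is as in Definition 2, except that each $\mathbf x_i$ has its own mixture of at most $K$ Gaussians, with arbitrary weights.

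**Theorem 3.** *For every odd $\ell\ge3$ there is a constant $c_\ell$ such that every $K$-mixture model with $K^2\omega\le1/16$ satisfies, for all $b\ge1$,*
$$\mathbb E[C_{\ell,b}]\le c_\ell\, b^{\ell-2}\,(\mathrm{Vol}+bn)\cdot R(K^2\omega).$$

A sparse model with $\Omega(n)$ low-degree triangles therefore needs $K=\Omega(\omega^{-1/2})$, at any embedding length.

This is tight. Let $K$ be a large prime and take the $n=K^2$ points of $\mathbb F_K^2$ as nodes. Assign distinct unit vectors of $\mathbb R^2$ to the $K^2$ non-vertical lines. Each node picks one of its $K$ non-vertical lines uniformly and uses that line's vector as its embedding. A threshold link joins two nodes exactly when their vectors agree. Every nonzero $P_{ij}$ equals $K^{-2}$, so $\omega=K^{-2}$. The sample is a disjoint union of $K^2$ cliques whose sizes have law $\mathrm{Bin}(K,1/K)$. Hence $\mathrm{Vol}=\Theta(n)$ and $\mathbb E[C_{\ell,\ell}]=\Theta(n)$.

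## 4 Proof of Main Results

The idea is as follows. At low overlap most edges are rare events, so an edge on a cycle needs an endpoint whose embedding is far out in a Gaussian tail. On an odd cycle, two such nodes must be adjacent. We can move one of them outward and the other inward while keeping their edge, at almost no cost in probability. This can be done at about $\sqrt{\log(1/\omega)}$ different scales. Each cycle thus forces many further edges at nodes of higher degree.

### 4.1 Theoretical Preliminaries

Let $\varphi$ be the standard normal density, $\Psi(t)=\int_t^\infty\varphi$, and $\gamma$ the standard Gaussian measure on $\mathbb R^k$. We use $\Psi(t)\le e^{-t^2/2}$ for $t\ge0$ and $\varphi(t)/(2t)\le\Psi(t)\le\varphi(t)/t$ for $t\ge1$.

**Kernel formulation.** We treat mixtures from the start. A *site* $s$ is one mixture component of one node, and $\pi_s$ is its weight. A GIP model has one site of weight one per node. The embedding at a site is an affine image of a vector with law $\gamma$.

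Let $\Omega$ be the disjoint union of one copy of $\mathbb R^k$ per site, and let $\mu$ be the measure equal to $\pi_s\gamma$ on copy $s$. For $x,y\in\Omega$, let $W(x,y)$ be the corresponding edge probability, with $W=0$ when $x$ and $y$ belong to the same node. On any two sites of distinct nodes, $W=\sigma\circ f$, where $f$ is affine in each of its two arguments. Define
$$q_s(w)=\int_{\text{site }s}W(w,x)\,d\gamma(x),\qquad p_{ss'}=\int_{\text{site }s'}q_s\,d\gamma,\qquad d(w)=\sum_s\pi_sq_s(w).$$
Thus $d(w)$ is the expected degree of a node given its embedding, and $m:=\int d\,d\mu=2\,\mathrm{Vol}$.

For $\beta\ge1$, let $L=\{x:d(x)\le\beta\}$ and
$$Z(\beta)=\int_{L^\ell}W(x_1,x_2)W(x_2,x_3)\cdots W(x_\ell,x_1)\,d\mu^\ell .$$
The *mass* of a set of edges, paths or cycles in $\Omega$ is the integral of the product of $W$ along them. Integrating out one endpoint at a time gives the following.

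**Observation 1.** *If $E\subseteq L^2$ has mass $m_E$, the paths on $j\ge2$ points of $L$ with first edge in $E$ have mass at most $\beta^{j-2}m_E$. Hence the $\ell$-cycles in $L$ with a specified edge in $E$ have mass at most $\beta^{\ell-2}m_E$. In particular, $Z(\beta)\le\beta^{\ell-2}m$.*

The next lemma converts expected degrees to sampled degrees.

**Lemma 1.** $\displaystyle\mathbb E[C_{\ell,b}]\le\int_0^\infty e^{-v}\,Z(2b+\ell+2v)\,dv.$

*Proof.* Fix $\ell$ distinct nodes. Condition on their points $x_1,\dots,x_\ell\in\Omega$ and on the edges among them, and let $D=\max_id(x_i)$. For the node attaining $D$, the number $S$ of neighbors outside the tuple is a sum of independent Bernoulli variables with mean at least $D-\ell$. So
$$\Pr[S\le b]\le2^b\,\mathbb E[2^{-S}]\le2^be^{-(D-\ell)/2}\le e^{-(D-2b-\ell)/2}.$$
Also $\min\{1,e^{-(D-2b-\ell)/2}\}=\int_0^\infty e^{-v}\,\mathbf 1\{D\le2b+\ell+2v\}\,dv$. Multiply by the probability of the cycle and integrate over all tuples. ∎

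So a bound $Z(\beta)\le\beta^{j}A$ for all $\beta\ge1$ gives $\mathbb E[C_{\ell,b}]=O_{\ell,j}(b^jA)$.

**Depth.** For each $w\in\Omega$ and site $s$ there is a unit vector $u_s(w)$ such that, on site $s$, $W(w,x)$ is a nondecreasing function of $x\cdot u_s(w)$ alone. We take the normalized gradient of $f(w,\cdot)$, or a fixed unit vector if this gradient vanishes or $s$ belongs to the node of $w$. For $x$ in site $s$, the *depth of $x$ relative to $w$* is $\eta(x|w)=x\cdot u_s(w)$. By monotonicity,
$$W(w,x)\ge\varepsilon\ \text{ and }\ \eta(x|w)\le t\quad\Longrightarrow\quad q_s(w)\ge\varepsilon\Psi(t).\tag{1}$$

**Three moves.** Fix $t>0$ and $a>1$, and put
$$h=(a^2-1)t^2,\qquad\Gamma=e^{h/(2a^2)} .$$
For $\eta\ge t$, define $\eta^+$ and $\eta^-$ by
$$\eta^+=\sqrt{\eta^2+h},\qquad\frac1{\eta^-+t}+\frac1{\eta^++t}=\frac2{\eta+t}.\tag{2}$$
Suppose $x$ has depth $\eta\ge t$ relative to $w$, and write $x=x_\perp+\eta u$ with $u=u_s(w)$. Its *moves relative to $w$* are the following points of the same site:
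$$x^+=x_\perp+\eta^+u,\qquad x^-=x_\perp+\eta^-u,\qquad x^0=x_\perp-tu .$$

**Lemma 2 (Three-point inequality).** *Let $\eta(x|w)\ge t$ and $\eta(y|z)\ge t$. Move $x$ relative to $w$ and $y$ relative to $z$. Then*
$$W(x,y)\le W(x^0,y^0)+W(x^+,y^-)+W(x^-,y^+).$$

*Proof.* We may assume that $x$ and $y$ belong to distinct nodes. Let $u,v$ be the two directions and put $F(X,Y)=f(x^0+Xu,\,y^0+Yv)$. Let $X,X^\pm$ and $Y,Y^\pm$ be the coordinates of $x,x^\pm$ and $y,y^\pm$ in this parametrization. They are all positive. By (2), $1/X^\pm=1/X\mp\delta$ and $1/Y^\pm=1/Y\mp\delta'$ for some $\delta,\delta'>0$. The identity
$$\frac{2F(X,Y)}{XY}=\frac{F(X^+,Y^-)}{X^+Y^-}+\frac{F(X^-,Y^+)}{X^-Y^+}+2\delta\delta'\,F(0,0)$$
holds for each of the monomials $1,X,Y,XY$, and therefore for $F$. The case of the monomial $1$ shows that it expresses $F(X,Y)$ as a convex combination of the other three values. The claim follows because $\sigma$ is nondecreasing and nonnegative. ∎

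The next two lemmas measure the effect of the moves on $\mu$. Each move changes a single coordinate, which is why $k$ never enters.

**Lemma 3 (Inward move).** *For all $\xi,z\in\Omega$, with $y$ moved relative to $z$,*
$$\int_{\eta(y|z)\ge t}W(\xi,y^-)\,d\mu(y)\le\frac{4\,d(\xi)}{\Gamma}.$$

*Proof.* Let $D=\eta^+-\eta$, so that $0<D\le(a-1)t$. Let $X=\eta+t\ge2t$ and $X^\pm=\eta^\pm+t$. Solving (2) gives $\eta-\eta^-=DX/(X+2D)$. This is at least $D/a$ and less than $X/2\le\eta$. Hence $0<\eta^-\le\eta-D/a$, and
$$\eta^2-(\eta^-)^2\ge\frac{D(2a\eta-D)}{a^2}\ge\frac{D(2\eta+D)}{a^2}=\frac h{a^2},$$
where the second step uses $D\le(a-1)\eta$. Thus $\varphi(\eta)\le\varphi(\eta^-)/\Gamma$.

Differentiating (2), and using $d\eta^+/d\eta\le1$, $X^+\ge X$ and $X^-\ge X/2$, we get
$$\frac{d\eta^-}{d\eta}=(X^-)^2\left(\frac2{X^2}-\frac1{(X^+)^2}\frac{d\eta^+}{d\eta}\right)\ge\frac14 .$$
Now substitute $\eta^-$ for $\eta$ on each site. ∎

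The outward move needs more care, because different pairs $(w,x)$ can lead to the same point $x^+$. We bound this multiplicity by comparing with the shortest move. The argument is in the spirit of the nearest-point argument that Nazarov (2003) uses for Gaussian perimeters.

**Lemma 4 (Outward move).** *For every measurable $F:\Omega\to[0,\infty)$, with $x$ moved relative to $w$,*
$$\iint_{x\in L,\ \eta(x|w)\ge t}W(w,x)\,F(x^+)\,d\mu(x)\,d\mu(w)\le a\beta e^{h/2}\int F\,d\mu .$$

*Proof.* For fixed $w$, the map $x\mapsto\xi=x^+$ is injective, and
$$\varphi(\eta)\,d\eta=e^{h/2}\,\frac{\eta^+}{\eta}\,\varphi(\eta^+)\,d\eta^+\le ae^{h/2}\varphi(\eta^+)\,d\eta^+ .$$
Fix $\xi$ in site $s$. Let $U$ be the set of $w$ for which $\xi$ has a preimage in $L$, and write that preimage as $x_w=\xi-D_wu_s(w)$ with $D_w>0$. It suffices to show that $\int_UW(w,x_w)\,d\mu(w)\le\beta$.

Take $w_0\in U$. For every $w\in U$ with $D_w\ge D_{w_0}$,
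$$x_{w_0}\cdot u_s(w)\ \ge\ \xi\cdot u_s(w)-D_{w_0}\ \ge\ x_w\cdot u_s(w),$$
and so $W(w,x_w)\le W(w,x_{w_0})$. The integral over these $w$ is at most $d(x_{w_0})\le\beta$. Choose $w_0$ to minimize $D_{w_0}$. If the infimum is not attained, apply monotone convergence along a minimizing sequence. ∎

### 4.2 From Odd Cycles to High Degrees

All three theorems follow from one inequality.

**Lemma 5.** *Let $\ell\ge3$ be odd, $\beta\ge1$, $t>0$, $a>1$ and $0<\varepsilon<1$. Put $p_0=\varepsilon^7\Psi(t)^2$. Let $m_{\rm hi}$ be the mass of the edges in $L^2$ whose sites satisfy $p_{ss'}>p_0$. Then*
$$Z(\beta)\le13\ell\beta^{\ell-2}\left[\varepsilon m+m_{\rm hi}+a\,e^{(a-1/a)^2t^2/2}\int\min\{d,\beta\Gamma\}\,\mathbf 1\{d>\varepsilon\beta\Gamma\}\,d\mu\right].$$

*Proof.* Define $t_1>t$ by $\Psi(t_1)=\varepsilon^2\Psi(t)$.

**Step 1: exceptional cycles.** We discard four kinds of cycles in $L^\ell$.

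(i) *Some edge has $W<\varepsilon$.* Bounding that factor by $\varepsilon$ leaves a path. These cycles have mass at most $\ell\beta^{\ell-2}\varepsilon m$.

(ii) *Some edge joins sites with $p_{ss'}>p_0$.* These cycles have mass at most $\ell\beta^{\ell-2}m_{\rm hi}$.

(iii) *Some edge $(x,y)$, on sites $s,s'$, has $W(x,y)\ge\varepsilon$ and $p_{ss'}\le p_0$, and both $\eta(x|y)$ and $\eta(y|x)$ are below $t_1$.* By (1), both $q_{s'}(x)$ and $q_s(y)$ are at least $\varepsilon^3\Psi(t)$. By Markov's inequality, such pairs have $\gamma\otimes\gamma$ measure at most
$$\frac{p_{ss'}^2}{\varepsilon^6\Psi(t)^2}\le\varepsilon p_{ss'} .$$
Summing over sites, these edges have mass at most $\varepsilon m$. The cycles have mass at most $\ell\beta^{\ell-2}\varepsilon m$.

(iv) *Some point $x$ has cycle neighbors $w,y$ with $W(w,x)\ge\varepsilon$, $\eta(x|w)<t$ and $\eta(x|y)\ge t_1$.* Fix all points other than $x$. By (1), the site $s$ of $x$ has $q_s(w)\ge\varepsilon\Psi(t)$. Since $d(w)\le\beta$, such sites have total weight at most $\beta/(\varepsilon\Psi(t))$. On each site, the condition $\eta(x|y)\ge t_1$ has probability $\varepsilon^2\Psi(t)$. So $x$ ranges over a set of measure at most $\varepsilon\beta$. The other $\ell-1$ points form a path, and there are $2\ell$ choices of position and orientation. These cycles have mass at most $2\ell\beta^{\ell-2}\varepsilon m$.

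**Step 2: parity.** Call a point of a cycle *deep* if its depth is at least $t$ relative to both of its cycle neighbors. Consider a cycle that was not discarded. By (i)–(iii), each edge has an endpoint of depth at least $t_1$ relative to the other endpoint. By (iv), that endpoint is deep. So the deep points cover all edges of the cycle. Since $\ell$ is odd, two deep points $x,y$ are adjacent.

Let $w$ be the other neighbor of $x$, and $z$ the other neighbor of $y$. Let $\nu$ be the measure on pairs $(w,z)$ given by the mass of the paths from $w$ to $z$ on $\ell-2$ points of $L$. For $\ell=3$, this is $\mu|_L$ on the diagonal $w=z$. The measure $\nu$ is symmetric, and its marginals are at most $\beta^{\ell-3}\mu|_L$. We have shown that
$$Z(\beta)\le\ell\beta^{\ell-2}(4\varepsilon m+m_{\rm hi})+\ell\int W(w,x)W(x,y)W(y,z)\,d\mu(x)\,d\mu(y)\,d\nu(w,z),\tag{3}$$
where the integral is restricted to $x,y\in L$ with $\eta(x|w)\ge t$, $\eta(y|z)\ge t$ and $p_{ss'}\le p_0$.

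Apply Lemma 2 to $W(x,y)$. This bounds the integral by $I_0+I_1+I_2$, with the terms in the order of that lemma. By symmetry, $I_1=I_2$.

**Step 3: the term $I_0$.** Fix $w,z$ and the sites $s,s'$, and let $u=u_s(w)$ and $v=u_{s'}(z)$. A function that is affine in each of two real variables attains its maximum over a rectangle at a corner. So for all $g,g'\ge t$,
$$W(x_\perp-tu,\,y_\perp-tv)\le\sum_{\pm,\pm}W(x_\perp\pm gu,\,y_\perp\pm g'v).$$
Integrate against $\varphi(g)\varphi(g')$ over $g,g'\ge t$, and average over $x_\perp$ and $y_\perp$. The right side becomes at most $p_{ss'}$, so
$$\mathbb E_{x_\perp,y_\perp}W(x^0,y^0)\le p_{ss'}/\Psi(t)^2\le\varepsilon .$$
The factors $W(w,x)$ and $W(y,z)$ depend only on the two depths, which are independent of $x_\perp$ and $y_\perp$ under $\gamma$. Dropping the restriction $x,y\in L$ and summing over sites gives
$$I_0\le\varepsilon\int d(w)\,d(z)\,d\nu\le\varepsilon\beta^{\ell-2}m .$$

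**Step 4: the term $I_1$.** Integrate over $y$ first. The point $x^+$ does not depend on $y$. By $d(z)\le\beta$ and Lemma 3,
$$\int_{\eta(y|z)\ge t}W(x^+,y^-)W(y,z)\,d\mu(y)\le\min\Big\{\beta,\frac{4d(x^+)}\Gamma\Big\}\le4\varepsilon\beta+F(x^+),$$
where $F=(4/\Gamma)\min\{d,\beta\Gamma\}\,\mathbf 1\{d>\varepsilon\beta\Gamma\}$. This bound depends only on $w$ and $x$. The bound on the marginal of $\nu$ and Lemma 4 now give
$$I_1\le\beta^{\ell-2}\Big(4\varepsilon m+ae^{h/2}\int F\,d\mu\Big).$$
Finally, $e^{h/2}/\Gamma=e^{(a-1/a)^2t^2/2}$. Substituting the bounds on $I_0,I_1,I_2$ into (3) proves the lemma. ∎

### 4.3 Proofs of the Cycle Count Bounds

**Gaussian embeddings.** We average Lemma 5 over many values of $a$.

*Proof of Theorem 1.* Let $t\ge4$ and $\varepsilon=1/t$. For each $j=1,\dots,\lfloor t\rfloor$, choose $a$ with $1-a^{-2}=2j/t^2$. Then $\Gamma=e^j$, $a^2\le2$, and $(a-1/a)^2t^2/2=2a^2j^2/t^2\le4$. For every $d\ge0$,
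$$\sum_j\min\{d,\beta e^j\}\,\mathbf 1\{d>\varepsilon\beta e^j\}\le(3+\log t)\,d .$$
Indeed, the terms with $\beta e^j\le d$ sum to at most $2d$, and at most $1+\log t$ indices satisfy $d<\beta e^j<td$. Averaging Lemma 5 over $j$ therefore gives, for every mixture model,
$$Z(\beta)=O_\ell\Big(\beta^{\ell-2}\Big[m\,\frac{\log t}t+m_{\rm hi}\Big]\Big),\qquad p_0=\Theta(t^{-9}e^{-t^2}).\tag{4}$$
In a GIP model, $p_{ss'}=P_{ij}$, so
$$m_{\rm hi}\le\sum_{i\ne j}P_{ij}^2/p_0=\omega m/p_0.\tag{5}$$
Choose $t$ by $e^{-2t^2}=\omega$. If $t<4$, then $R(\omega)$ is bounded below and Observation 1 suffices. Otherwise, $m_{\rm hi}=O(t^9e^{-t^2}m)=O(m/t)$. In both cases $Z(\beta)=O_\ell(\beta^{\ell-2}mR(\omega))$, and Lemma 1 completes the proof. ∎

**Degree moments.** Here a single value of $a$ is enough.

*Proof of Theorem 2.* Let $M$ be the left side of the claimed inequality. Then $M\ge2$, and Jensen's inequality gives $\int d^r\,d\mu\le M\,\mathrm{Vol}$. Take $a=r^{1/4}$. Since $\beta\ge1$, the integrand in Lemma 5 is at most $d^r(\varepsilon\Gamma)^{1-r}$. Moreover,
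$$(a-1/a)^2-(r-1)(1-a^{-2})=-(\sqrt r-1)^2=-2\kappa .$$
Suppose that $t$ and $\varepsilon$ satisfy $\Psi(t)^2=\omega/\varepsilon^8$. Then (5) gives $m_{\rm hi}\le\varepsilon m$, and Lemmas 5 and 1 give
$$\rho\le c\,\big(\varepsilon+\varepsilon^{1-r}e^{-\kappa t^2}M\big)\tag{6}$$
for a constant $c=c(\ell,r)$. By Observation 1 and Lemma 1, we may enlarge $c$ so that $\rho\le c$ for every model. Assume $\rho>0$ and set $\varepsilon=\rho/(2c)\le1/2$.

If $\omega/\varepsilon^8>\Psi(1)^2$, then $\rho^8/\omega$ is bounded, and the claim follows from $M\ge2$. Otherwise there is $t\ge1$ with $\Psi(t)^2=\omega/\varepsilon^8$, and (6) gives $M\ge\varepsilon^re^{\kappa t^2}$. The tail estimates give $t^2\le\log(1/\omega)$ and
$$e^{t^2}\ge\frac1{8\pi t^2\Psi(t)^2}\ge\frac{\varepsilon^8}{8\pi\,\omega\log(1/\omega)},$$
which proves the claim. ∎

**Mixtures.** Only the bound on $m_{\rm hi}$ changes.

*Proof of Theorem 3.* Choose $t$ by $e^{-2t^2}=K^2\omega$. As before, we may assume $t\ge4$. Sites of weight below $1/(Kt)$ have total weight at most $n/t$. The edges in $L^2$ that touch them have mass at most $2\beta n/t$. The remaining sites contribute to $m_{\rm hi}$ at most
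$$\frac1{p_0}\sum\pi_s\pi_{s'}p_{ss'}^2\le\frac{K^2t^2}{p_0}\sum(\pi_s\pi_{s'}p_{ss'})^2\le\frac{K^2t^2}{p_0}\sum_{i\ne j}P_{ij}^2=O(t^{11}e^{-t^2}m).$$
The second inequality holds because $P_{ij}$ is the sum of $\pi_s\pi_{s'}p_{ss'}$ over the sites of $i$ and $j$. Thus $m_{\rm hi}=O((m+\beta n)/t)$. Apply (4) and Lemma 1. ∎

**Edge independent models.** The first row of Table 1 follows from the spectral argument of Chanpuriya et al. (2021). If $P_L$ is the submatrix of $P$ on nodes of expected degree at most $\beta$, then
$$Z(\beta)=\operatorname{tr}P_L^\ell\le\beta^{\ell-2}\|P\|_F^2=\beta^{\ell-2}\omega m .$$
The bound is attained by $\Theta(\omega n)$ fixed disjoint cycles together with a sparse Erdős–Rényi graph on the other nodes.

## 5 Generative Models Attaining the Bounds

### 5.1 Proposed Models

Fix an integer $J\ge0$. Let $N$ be a large prime, define $t$ by $\Psi(t)=1/N$, and put $\tau=t^2+\log t$. The model $\mathcal G(N,J)$ has one node for each point of $\mathbb F_N^2$. It also has $J$ further nodes, called *anchors*, for each of the $N^2$ non-vertical lines. Below, "line" means non-vertical line. Thus $n=(1+J)N^2$.

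Draw an independent standard normal $g_{i\Lambda}$ for each point $i$ and each line $\Lambda$ through it. The edges are as follows.

- Points $i,j\in\Lambda$ are joined if $g_{i\Lambda}\,g_{j\Lambda}>\tau$.
- A point $i\in\Lambda$ is joined to all anchors of $\Lambda$ if $g_{i\Lambda}>t$.

This is a GIP model with $B=I$ and a threshold link. To see this, use one coordinate per line. A point has the entries $g_{i\Lambda}$ on its lines, an anchor has the entry $1$ on its line, and all other entries are zero. We then need to add $-\tau$ to the inner product of any two points and $-t$ to that of any other pair. Deterministic coordinates can do so, because any symmetric matrix becomes a Gram matrix when its diagonal is made large enough.

The resulting inner products are almost surely nonzero. Scaling up the embeddings and replacing zero variances by small ones therefore gives a VGAE, with logistic link, whose graph distribution is arbitrarily close to $\mathcal G(N,J)$. So the following theorem also holds for VGAE itself.

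**Theorem 4.** *Fix $J$, an odd $\ell\ge3$, and $r>1$. The models $\mathcal G(N,J)$ are sparse. Their overlap is $\Theta(1/n)$ if $J=0$ and $\Theta(n^{-1/2})$ if $J\ge1$. There is a constant $b$ such that, as $N\to\infty$:*

1. *If $J\ge(\ell-1)/2$, then $\mathbb E[C_{\ell,b}]=\Omega(\mathrm{Vol}\cdot R(\omega))$.*
2. *If $J\ge1$, the expected number of copies of the complete bipartite graph $K_{J,J}$ on nodes of degree at most $b$ is $\Omega(n)$.*
3. *If $J=0$, then $\mathbb E[C_{\ell,b}]\ge\omega^{o(1)}\,\mathrm{Vol}$ and $\mathbb E\sum_i\deg(i)^r\le\omega^{-\kappa-o(1)}\,\mathrm{Vol}$, where $\kappa=(\sqrt r-1)^2/2$.*

### 5.2 Analysis

*Proof of Theorem 4.* We have $N=\Theta(te^{t^2/2})$. The product of two independent standard normals has density $K_0(|x|)/\pi$, where the Bessel function satisfies $K_0(x)\sim\sqrt{\pi/(2x)}\,e^{-x}$. Two points on a line are therefore joined with probability $\Theta(\tau^{-1/2}e^{-\tau})=\Theta(N^{-2})$. Each possible anchor edge has probability $1/N$. This gives the stated volume and overlap, and shows that $\log(1/\omega)=\Theta(t^2)$.

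Fix a line $\Lambda$ and write $g_{i\Lambda}=t+y_i/t$. On $[0,\log t]$, the density of $y_i$ is $\Theta(e^{-y}/N)$. Two points with $y_i,y_j>0$ and $y_i+y_j>\log t$ are joined.

Consider an event on which a set $S\subset\Lambda$ of fixed size has $y_i\in(0,\log t]$ for all $i\in S$, while $y_i\le0$ on the rest of $\Lambda$. The second condition has probability at least $1/4$. Events for different sets $S$ are disjoint. On such an event, the edges along $\Lambda$ that touch $S$ or an anchor stay inside $S$ and the anchors. The edges along other lines are independent of the event, and in expectation $O(1)$ of them touch $S$. By Markov's inequality, for a suitable constant $b$, all these nodes have degree at most $b$ with conditional probability at least $1/2$.

There are $\Theta(N^{|S|})$ choices of $S$, which cancels the factors $1/N$ in the densities. It remains to choose the conditions on $S$ and sum over the $\Theta(n)$ lines.

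1. Take $|S|=(\ell+1)/2$. Require two designated points to have $y+y'>\log t$, and the others to have values in $(0,1]$. The edge between the designated points closes an $\ell$-cycle that otherwise alternates between $S$ and the anchors. We have
$$\iint_{[0,\log t]^2,\ y+y'>\log t}e^{-y-y'}\,dy\,dy'\ge\frac{\log t-1}{t}.$$
So each line contributes $\Omega(\log t/t)=\Omega(R(\omega))$ low-degree cycles in expectation.

2. Take $|S|=J$, with all values in $(0,1]$. Then $S$ and the anchors contain $K_{J,J}$. This has probability $\Omega(1)$ for each line.

3. Take $|S|=\ell$, with all values in $(\tfrac12\log t,\ \tfrac12\log t+1]$. Then $S$ is a clique. This has probability $\Omega(t^{-\ell/2})=\omega^{o(1)}$ for each line.

For the moment bound in part 3, we use the inequality of Rosenthal (1970). It states that independent nonnegative variables $X_j$ satisfy
$$\mathbb E\Big(\sum_jX_j\Big)^r=O_r\Big(\Big(\sum_j\mathbb EX_j\Big)^r+\sum_j\mathbb EX_j^r\Big).$$
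The degree of a point is a sum of $N$ independent copies of $X$, its degree along one line, and $\mathbb EX=O(1/N)$. Given the point's own coordinate $g$, the variable $X$ has law $\mathrm{Bin}(N-1,\Psi(\tau/|g|))$. Apply the inequality to the sum, and then conditionally to $X$. With the identity $\mathbb E\,e^{-c^2/(2g^2)}=e^{-c}$ for $c>0$, we obtain
$$\mathbb E\deg(i)^r=O\big(1+N^{r+1}\,\mathbb E\,e^{-r\tau^2/(2g^2)}\big)=O\big(1+N^{r+1}e^{-\sqrt r\,t^2}\big)\le t^{O(1)}e^{\kappa t^2},$$
because $(r+1)/2-\sqrt r=\kappa$. Since $\omega=\Theta(t^{-2}e^{-t^2})$, this proves part 3. ∎

**Bounded noise.** Unimodal embeddings can avoid the obstruction if their support is bounded. In $\mathcal G(N,0)$, make each $g_{i\Lambda}$ uniform on $[0,1]$ and take $\tau=1-1/N$. The edge probability on a line is again $\Theta(N^{-2})$, so the model is sparse with $\omega=\Theta(1/n)$. With probability $\Omega(1)$, a given line has three coordinates above $1-1/(2N)$ and all others below $1-1/N$. The argument above then gives $\Omega(n)$ low-degree triangles.

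## 6 Conclusion

Within the node independent level, the embedding distribution decides whether an inner product decoder can generate diverse sparse graphs with many triangles. Gaussian embeddings cannot do so at any length. Mixtures can once they have on the order of $\omega^{-1/2}$ components, and bounded noise can as well.

Our results are asymptotic statements about what these models can represent. They do not predict the error of a trained model on a particular network, and they do not apply to decoders that are nonlinear in each embedding. It remains open to find the optimal exponent in Corollary 2, to find the shortest embeddings that attain Theorem 1, and to characterize all noise distributions that force local bipartiteness.

## References

- I. Benjamini and O. Schramm. Recurrence of distributional limits of finite planar graphs. *Electronic Journal of Probability*, 6, 2001.
- G. Caldarelli, A. Capocci, P. De Los Rios, and M. A. Muñoz. Scale-free networks from varying vertex intrinsic fitness. *Physical Review Letters*, 89:258702, 2002.
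- A. Catanzaro, R. van der Hofstad, and D. Garlaschelli. Clustering without geometry in sparse networks with independent edges. arXiv:2603.13159, 2026.
- S. Chanpuriya, C. Musco, K. Sotiropoulos, and C. E. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. *NeurIPS*, 2020.
- S. Chanpuriya, C. Musco, K. Sotiropoulos, and C. E. Tsourakakis. On the power of edge independent graph models. *NeurIPS*, 2021.
- S. Chanpuriya, C. Musco, K. Sotiropoulos, and C. E. Tsourakakis. On the role of edge dependency in graph generative models. arXiv:2312.03691, 2023.
- T. R. Davidson, L. Falorsi, N. De Cao, T. Kipf, and J. M. Tomczak. Hyperspherical variational auto-encoders. *UAI*, 2018.
- A. Hasanzadeh, E. Hajiramezanali, N. Duffield, K. R. Narayanan, M. Zhou, and X. Qian. Semi-implicit graph variational auto-encoders. *NeurIPS*, 2019.
- P. D. Hoff. Bilinear mixed-effects models for dyadic data. *Journal of the American Statistical Association*, 100, 2005.
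- P. D. Hoff. Modeling homophily and stochastic equivalence in symmetric relational data. *NeurIPS*, 2007.
- T. N. Kipf and M. Welling. Variational graph auto-encoders. arXiv:1611.07308, 2016.
- N. Masuda, H. Miwa, and N. Konno. Analysis of scale-free networks based on a threshold graph with intrinsic vertex weights. *Physical Review E*, 70:036124, 2004.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, 2003.
- M. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.
- H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8, 1970.
- H. Sansford, A. Modell, N. Whiteley, and P. Rubin-Delanchy. Implications of sparsity and high triangle density for graph representation learning. *AISTATS*, 2023.
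- C. Seshadhri, A. Sharma, A. Stolman, and A. Goel. The impossibility of low-rank representations for triangle-rich complex networks. *PNAS*, 117, 2020.

## A Deferred Proofs

### A.1 Proof of Corollary 1

If $H$ is bipartite, it is contained in some $K_{J,J}$, and part 2 of Theorem 4 applies. Otherwise $H$ contains a cycle of some odd length $\ell$. Since $H$ is connected, each cycle extends to $O_{H,b}(1)$ copies of $H$ on nodes of degree at most $b$. By Theorem 1, the expected number of such copies is $o(n)$.

A local limit is a random rooted graph that is connected and locally finite. Suppose it contains an odd cycle with positive probability. By countability, there are $b$ and a finite connected non-bipartite $H$ such that, with positive probability, the root lies in a copy of $H$ whose nodes have degree at most $b$. This event depends on a neighborhood of bounded radius. The finite models would then have $\Omega(n)$ such copies in expectation, a contradiction. ∎

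### A.2 Proof of Corollary 2

We may assume $\omega\le1/16$. Let $S_0$ be the set of nodes of degree greater than $b$, and let $S_{j+1}$ be the set of neighbors of $S_j$. Markov's inequality gives $\mathbb E|S_0|=O(nb^{-r})$. Hölder's inequality gives
$$\mathbb E|S_{j+1}|\le\mathbb E\sum_{i\in S_j}\deg(i)\le(\mathbb E|S_j|)^{1-1/r}\cdot O(n^{1/r}).$$
Hence $\mathbb E|S_0\cup\dots\cup S_\ell|=O(nb^{-\theta})$, where $\theta=r(1-1/r)^\ell$.

Every $\ell$-cycle through a node outside this union is counted by $C_{\ell,b}$. By Theorem 2, $\mathbb E[C_{\ell,b}]=O(nb^{\ell-2}\omega^{\alpha'})$ uniformly in $b\ge1$, where $\alpha'=\kappa/(2r+16\kappa)$. The expected number of nodes on an $\ell$-cycle is therefore
$$O\big(nb^{-\theta}+nb^{\ell-2}\omega^{\alpha'}\big).$$
Taking $b=\omega^{-\alpha'/\ell}$ proves the bound with $\alpha=\min\{\theta,2\}\,\alpha'/\ell$. Finally, the average local clustering coefficient is at most the fraction of nodes that lie on a triangle. ∎
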